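# How Many Non-Adaptive Robots Replace an Adaptive One in Mapping a Log-Gaussian Field?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A robot that adapts its path to its measurements can map a hotspot field more accurately than one whose path is fixed in advance. This paper determines how many additional robots make up for the loss of adaptivity. The setting is the *Multi-robot Adaptive Sampling Problem* (MASP) of Low, Dolan, and Khosla. A log-Gaussian field with known law and log-variance at most $\sigma^2$ is sampled without noise, and the cost is the mean-squared mapping error. We study the worst-case ratio of the error of $M$ non-adaptive teams to that of one adaptive team. For $M\ge2$, this ratio is at most $\sup_z\Phi(z)^M/\Phi(z-2\sigma)$, where $\Phi$ is the standard normal distribution function. The bound holds for every map size, horizon, and motion constraint, and it is tight within a factor $e^{4\sigma^2/(M-1)}$. As $\sigma\to\infty$, there is a cutoff: with $M=e^{2\sigma^2+2c\sigma}$ teams, the ratio tends to $1/\Phi(c)$. Stationary fields on a rectangular grid attain this limit. For fixed $M\ge2$ and large $\sigma$, the ratio has order $\sigma^{2-M}e^{2\sigma^2}$. For $M=1$ and fixed $\sigma$, it grows with the number $n$ of samples and is asymptotic to $\exp(2\sigma^2+\sigma\sqrt{8\log n})$. Sampling in batches of two can be worse than sampling in batches of three by this entire factor.

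## Categories and Subject Descriptors

G.3 [**Probability and Statistics**]: stochastic processes, experimental design; I.2.9 [**Robotics**]: autonomous vehicles

## General Terms

Performance, Theory

## Keywords

adaptive sampling, log-Gaussian process, team size, resource augmentation, lower bounds

## 1. INTRODUCTION

In a field with hotspots, most of the mapping error comes from a small part of the terrain, and this part is not known in advance. An operator can respond in two ways. The robots can replan as their measurements arrive, which calls for onboard analysis, computation, and communication. Alternatively, more robots can be sent along fixed paths.

Low, Dolan, and Khosla [10] formulated the first option as MASP. They showed that adaptivity gives no advantage for a Gaussian process, whereas MASP for a log-Gaussian process ($\ell$GP) is adaptive. They did not quantify the resulting gain. We ask: *how much larger must a non-adaptive team be to map an $\ell$GP as accurately as the best adaptive team?* For large log-variance $\sigma^2$, the worst-case answer is $e^{2\sigma^2+O(\sigma)}$ times larger, up to a fixed relative tolerance in the error. We also find the loss incurred by smaller teams. The upper bounds apply to every policy, so they limit what any improved MASP solver can gain over fixed paths. The results relate to earlier work as follows.

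**Gaussian vs. Log-Gaussian Fields** Adaptivity does not help on average in linear problems with a known Gaussian prior [16]. Krause and Guestrin [9] bound its advantage when the kernel parameters are unknown. Here the law of the field is known, and the advantage comes entirely from exponentiation.

**Equal vs. Enlarged Teams** The closest results are the qualitative comparison in [10] and the bounds of [11] on the advantage of adaptivity under an entropy criterion. Both compare teams of equal size. We know of no earlier multiplicative bound for the mean-squared error of an $\ell$GP, with equal or unequal teams. The distinction matters: at fixed $\sigma$, the ratio is unbounded for equal teams and bounded once the non-adaptive team is doubled.

**Simulated vs. Observed Data** Running an adaptive policy on simulated data is a standard way to obtain a non-adaptive one [6]. We combine several such runs, using either independent or antithetic [7] simulations. Our cutoff occurs at the exponential of a Kullback–Leibler divergence, as does the cutoff of Chatterjee and Diaconis [1] for importance sampling. Their lower bound concerns estimators built from independent draws. Ours must hold for every coordinated choice of paths.

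**Small vs. Large Batches** The cost of limited adaptivity has been studied for active search [8] and for identifying a hypothesis along a short path [14]. Theorem 2.1 of [10] states that the optimal mapping error increases with the batch size. This is correct when the smaller size divides the larger. We show that, for every other fixed pair of sizes, it fails by asymptotically the largest possible factor.

## 2. TEAM SIZE AND ADAPTIVITY IN MASP

### 2.1 Terminology and Notation

Let $\mathcal X$ be a finite set of cells. The field is $Y_x=e^{Z_x}$, where $Z$ is a Gaussian vector with known, possibly singular, covariance. Its means are $\mu_x$ and its variances are $\sigma_x^2\le\sigma^2$. Any prior data are absorbed into this law. Sampling cell $x$ reveals $Z_x$.

An *instance* consists of such a field and a nonempty family of feasible *routes*. A route lists the $n$ cells sampled by the team, in order and with repetitions allowed. This covers any number of robots and any deterministic motion constraints.

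A *policy* selects each cell as a measurable function of the earlier observations, and always produces a feasible route. It has *batch size* $j$ if its $i$-th selection uses only the first $j\lfloor(i-1)/j\rfloor$ observations.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. We use the standard bounds
$$\frac{z\phi(z)}{1+z^2}\le\bar\Phi(z)\le\min\Big\{\frac{\phi(z)}z,\ \frac12e^{-z^2/2}\Big\}\qquad(z>0).\tag{1}$$
The function $m=\phi/\Phi=(\log\Phi)'$ is decreasing, and $m(0)<1$. It is also 1-Lipschitz, because $1+m'(z)$ is the variance of a standard normal variable conditioned to be at most $z$.

### 2.2 Problem Formulation

As in equation (2) of [10], the cost of a policy $\pi$ is
$$V(\pi)=\mathbb E\sum_{x\in\mathcal X}\operatorname{var}[Y_x\mid\text{data collected by }\pi].$$
Let $V^j$ be its infimum over policies of batch size $j$. Thus $V^1$ is the strictly adaptive optimum.

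Let $V(S)$ be the cost of sampling a fixed set $S$. Then $M$ non-adaptive copies of the team, pooling their data, achieve
$$W_M=\min V(S_1\cup\dots\cup S_M),$$
where each $S_i$ is the set of cells of a feasible route.

Define $\Gamma_M(n,\sigma)$ as the least constant such that
$$W_M\le\Gamma_M(n,\sigma)\,V^1$$
for all instances with $n$ samples and log-variances at most $\sigma^2$. Put $\Gamma_M(\sigma)=\sup_n\Gamma_M(n,\sigma)$.

### 2.3 Advantage of Adaptive Exploration

The ratio is governed by the function
$$\Psi_M(\sigma)=\sup_{z\in\mathbb R}\frac{\Phi(z)^M}{\Phi(z-2\sigma)}.$$

THEOREM 2.1. *For all $\sigma>0$ and $M\ge2$,*
$$e^{-4\sigma^2/(M-1)}\,\Psi_M(\sigma)\le\Gamma_M(\sigma)\le\Psi_M(\sigma).$$

Hence $\Psi_M$ is asymptotically exact whenever $M/\sigma^2\to\infty$. The next theorem makes the trade-off explicit.

THEOREM 2.2. *Let $\sigma\to\infty$ and $M=M(\sigma)\ge2$.*

*(a) If $\log M/(2\sigma^2)\to\theta^2$ with $0\le\theta\le1$, then $\log\Gamma_M(\sigma)/(2\sigma^2)\to(1-\theta)^2$.*

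*(b) If $\log M=2\sigma^2+2c\sigma+o(\sigma)$ for a fixed $c\in\mathbb R$, then $\Gamma_M(\sigma)\to1/\Phi(c)$.*

*Both limits are attained by one robot moving between adjacent cells of a rectangular grid, in a stationary field with squared-exponential covariance plus a nugget. This remains true if the non-adaptive teams may place their $Mn$ samples anywhere.*

For example, $e^{2\sigma^2}$ non-adaptive robots have, in the worst case and in the limit, exactly twice the error of one adaptive robot. At the other end of the range, each added team gains only a factor of order $\sigma$.

THEOREM 2.3. *For all $\sigma>0$, $\Gamma_2(\sigma)\le e^{2\sigma^2}$. For each $M\ge2$, there are constants $c_M,C_M>0$ such that*
$$c_M\,\sigma^{2-M}e^{2\sigma^2}\le\Gamma_M(\sigma)\le C_M\,\sigma^{2-M}e^{2\sigma^2}\qquad(\sigma\ge1).$$

Without an added team, the horizon matters.

THEOREM 2.4. *Fix $\sigma>0$. As $n\to\infty$,*
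$$\Gamma_1(n,\sigma)=(1+o(1))\exp\big(2\sigma^2+\sigma\sqrt{8\log n}\big).$$
*If $j$ and $j'$ are fixed and $j$ does not divide $j'$, the supremum of $V^j/V^{j'}$ over the same instances has the same asymptotic value.*

If $j$ divides $j'$, every policy of batch size $j'$ also has batch size $j$, so $V^j\le V^{j'}$. Batch sizes are therefore ordered exactly by divisibility.

All our lower bounds use a team of one robot.

### 2.4 Alternative Formulation

Cells with $\sigma_x=0$ contribute no error and are omitted from sums. For the other cells, define
$$G_x=\frac{Z_x-\mu_x}{\sigma_x},\qquad w_x=\mathbb EY_x^2,\qquad L_x=\frac{Y_x^2}{w_x}=e^{2\sigma_xG_x-2\sigma_x^2}.$$
Let $P$ be the law of $Z$, and let $P_x$ have density $L_x$ with respect to $P$. Expectation under $P_x$ is written $\mathbb E_x$. This change of measure shifts the mean of each variable $U$ that is jointly Gaussian with $Z$ by $2\operatorname{cov}[U,Z_x]$, and it preserves covariances. Its Kullback–Leibler divergence from $P$ is $2\sigma_x^2$.

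For a fixed set $S$, put
$$r_x(S)=\operatorname{var}[Z_x\mid Z_S],\qquad c_x(S)=1-e^{-r_x(S)}.$$
Both are deterministic and nonincreasing in $S$.

LEMMA 2.5. *If $\pi$ samples the set $S_\pi=S_\pi(Z)$, then*
$$V(\pi)=\sum_x\mathbb E[Y_x^2c_x(S_\pi)]=\sum_xw_x\,\mathbb E_x[c_x(S_\pi)].\tag{2}$$
*In particular, $V(S)=\sum_xw_xc_x(S)$.*

PROOF. Whether $\pi$ follows a given route is determined by the values on that route. So the posterior after following it is the usual Gaussian posterior for that route. If $U$ is Gaussian with variance $r$, then $\operatorname{var}[e^U]=\mathbb E[e^{2U}](1-e^{-r})$. Apply this to the posterior and take expectations. ∎

Thus the error of a policy at $x$ is determined by its behavior on a field that has a hotspot planted at $x$.

## 3. NON-ADAPTIVE APPROXIMATIONS

Given a policy $\pi$, simulate $M$ fields $Z^1,\dots,Z^M$, each with law $P$ but not necessarily independent. Assign to team $i$ the route that $\pi$ follows on $Z^i$. These routes are feasible and are fixed before exploration.

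LEMMA 3.1. *Suppose that, for every cell $x$ and Borel set $A\subseteq\mathbb R^{\mathcal X}$,*
$$\Pr(Z^1,\dots,Z^M\in A)\le K\,P_x(A).\tag{3}$$
*Then the simulated routes have expected cost at most $KV(\pi)$. Hence $W_M\le KV^1$.*

PROOF. Write $S^i=S_\pi(Z^i)$. Applying (3) to the sets $\{\zeta:c_x(S_\pi(\zeta))>t\}$ gives
$$\mathbb E\,c_x\Big(\bigcup_iS^i\Big)\le\int_0^1\Pr\big(c_x(S^i)>t\text{ for all }i\big)\,dt\le K\,\mathbb E_x[c_x(S_\pi)].$$
Multiply by $w_x$, sum over $x$, and use (2). ∎

### 3.1 Independent Simulations

LEMMA 3.2. *Independent simulations satisfy (3) with $K=\Psi_M(\sigma)$.*

PROOF. The cases $P(A)\in\{0,1\}$ are immediate, since $\Psi_M\ge1$. Otherwise write $P(A)=\Phi(z)$. The density $L_x$ increases with $G_x$. By the Neyman–Pearson lemma,
$$P_x(A)\ge P_x(G_x\le z)=\Phi(z-2\sigma_x)\ge\Phi(z-2\sigma).$$
The left side of (3) equals $\Phi(z)^M$. ∎

### 3.2 Antithetic Simulations

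For few teams, it is better to make the simulated deviations sum to zero. Let $\xi^1,\dots,\xi^M$ be independent copies of $Z-\mu$ with average $\bar\xi$, and set
$$Z^i=\mu+\sqrt{M/(M-1)}\,(\xi^i-\bar\xi).$$
Each $Z^i$ has law $P$.

LEMMA 3.3. *These simulations satisfy (3) with $K=e^{2\sigma^2}$ if $M=2$. If $M\ge3$ and $\sigma\ge1$, they satisfy it with $K=C_M\sigma^{2-M}e^{2\sigma^2}$.*

PROOF. For $M=2$, we have $Z^2=2\mu-Z^1$. The set $B=A\cap(2\mu-A)$ is symmetric about $\mu$, so
$$P_x(A)\ge P_x(B)=e^{-2\sigma_x^2}\,\mathbb E[\mathbf 1_B(Z)\cosh(2\sigma_xG_x)]\ge e^{-2\sigma^2}P(B).$$
Since $P(B)=\Pr(Z^1,Z^2\in A)$, this proves the first claim.

Let $M\ge3$, and let $C$ denote constants depending only on $M$. Write $G^i=(Z_x^i-\mu_x)/\sigma_x$. The vectors $Z^i-\mu+(Z^1-\mu)/(M-1)$, $i\ge2$, are uncorrelated with $Z^1$ and hence jointly independent of it. Therefore
$$\Pr\big(G^1=\max_iG^i\mid Z^1\big)=h(G^1)$$
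for a function $h$ that depends only on $M$.

The $G^i$ sum to zero. If their maximum is $y$, then $y\ge0$ and all of them lie in $[-(M-1)y,y]$. The vector $(G^1,\dots,G^{M-1})$ is nondegenerate, so the conditional density of $(G^2,\dots,G^{M-1})$ given $G^1$ is at most $C$. It follows that
$$h(y)\le C\min(1,y)^{M-2}\,\mathbf 1_{y\ge0}.$$
By exchangeability and a change of measure,
$$\begin{aligned}\Pr(Z^1,\dots,Z^M\in A)&\le M\,\mathbb E[\mathbf 1_A(Z^1)h(G^1)]\\&\le M\,P_x(A)\sup_yh(y)e^{2\sigma_x^2-2\sigma_xy}\\&\le C(1+\sigma_x)^{2-M}e^{2\sigma_x^2}P_x(A).\end{aligned}$$
The function $t\mapsto(1+t)^{2-M}e^{2t^2}$ is positive, continuous, and eventually increasing. Its maximum on $[0,\sigma]$ is thus at most $C$ times its value at $\sigma$. ∎

Lemmas 3.1–3.3 prove the upper bounds in Theorems 2.1 and 2.3.

## 4. MATCHING LOWER BOUNDS

### 4.1 A Stationary Field on a Grid

In the first construction, the adaptive robot follows a transect and sweeps the blocks where its readings are high.

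LEMMA 4.1. *Let $0<\varepsilon<\sigma^2$, $\rho=\sqrt{\sigma^2-\varepsilon}$, and $M\bar\Phi(z)<1$. Over the grid instances described in Theorem 2.2, with nugget $\varepsilon$,*
$$\sup\frac{W_M}{V^1}\ge\frac{1-M\bar\Phi(z)}{\Phi(z-2\rho)}.$$
*The bound also holds with $\min_{|S|\le Mn}V(S)$ in place of $W_M$.*

PROOF. Take an $Nb\times b$ grid, divided into $N$ square blocks of side $b$. Let $Z$ have mean zero and covariance
$$\operatorname{cov}[Z_x,Z_y]=\rho^2e^{-|x-y|^2/(2b^4)}+\varepsilon\mathbf 1_{x=y}.$$
Every weight $w_x$ equals $w=e^{2\sigma^2}$. Put $q=\bar\Phi(z)$ and fix a small $\eta>0$. The routes are the walks from the bottom left corner with
$$n=Nb+\lceil(q+\eta)N\rceil(b^2+b)$$
cells.

Every unsampled cell has $r_x\ge\varepsilon$. So any set of at most $Mn$ cells costs at least
$$w(1-e^{-\varepsilon})(Nb^2-Mn).\tag{4}$$

Let $A_i$ be the average of $Z$ over the bottom row of block $i$, and let $s^2$ be its variance. Uniformly over cells $x$ in block $i$,
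$$s^2=\rho^2+O(1/b),\quad\operatorname{cov}[Z_x,A_i]=\rho^2+O(1/b),\quad\operatorname{var}[Z_x-A_i]=\varepsilon+O(1/b).$$
Call the block *hot* if $A_i>zs$. This has probability $q$, whereas
$$P_x(\text{block }i\text{ is not hot})=\Phi(z-2\rho)+O(1/b).$$

The adaptive robot walks along the bottom row of the grid. On reaching the end of a hot block, it sweeps the rest of that block and returns, which takes at most $b^2+b$ moves. It does this for the first $\lceil(q+\eta)N\rceil$ hot blocks. Any moves left at the end are arbitrary.

Let $E$ be the event that there are more hot blocks than this. The sequence $(A_i)$ is stationary and Gaussian, with correlations tending to zero. So the covariances of the indicators of hot blocks also tend to zero. Chebyshev's inequality gives $\Pr(E)\to0$ as $N\to\infty$.

The bottom row is always sampled, so $r_x\le\varepsilon+O(1/b)$ for every cell. Outside $E$, cells in hot blocks have $r_x=0$. Also $\mathbb E[Y_x^2\mathbf 1_E]\le e^{4\sigma^2}\Pr(E)^{1/2}$ by the Cauchy–Schwarz inequality. Thus (2) gives
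$$V^1\le Nb^2w\big(1-e^{-\varepsilon}+O(1/b)\big)\big(\Phi(z-2\rho)+O(1/b)+e^{2\sigma^2}\Pr(E)^{1/2}\big).\tag{5}$$
Divide (4) by (5), and let $N\to\infty$, $b\to\infty$, and $\eta\to0$ in that order. ∎

PROOF OF THEOREM 2.2. Put $z_M=\sqrt{2\log M}$. By (1), $M\bar\Phi(z_M)$ is at most $1/2$, and it tends to zero if $M\to\infty$. Apply Lemma 4.1 with $z=z_M$ and $\varepsilon=1$, so that $\rho=\sigma-o(1)$. In case (a), $z_M=2\theta\sigma+o(\sigma)$. In case (b), $z_M=2\sigma+c+o(1)$. Both lower bounds follow.

For $\theta=0$, the upper bound follows from $\Gamma_M\le\Gamma_2\le e^{2\sigma^2}$.

In the remaining cases, $z_M/\sigma$ tends to a positive constant. We first bound $\Psi_2$ crudely. With $y=\max(-z,0)$,
$$\log\frac{\Phi(z)^2}{\Phi(z-2\sigma)}\le\log\Phi(z)+2\sigma\,m(z-2\sigma)\le-\frac{y^2}2+2\sigma(1+2\sigma+y)\le6\sigma^2+2\sigma.$$
Let $z_0=z_M-\sigma^{-1/2}$. By (1), $(M-2)\bar\Phi(z_0)\ge\sigma^3$ for large $\sigma$. For $z\le z_0$, it follows that
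$$\frac{\Phi(z)^M}{\Phi(z-2\sigma)}\le\Phi(z_0)^{M-2}\,\Psi_2(\sigma)\le e^{-\sigma^3+6\sigma^2+2\sigma}<1.$$
For $z\ge z_0$, the ratio is at most $1/\Phi(z_0-2\sigma)$. Hence
$$\Gamma_M(\sigma)\le\Psi_M(\sigma)\le1/\Phi(z_0-2\sigma),$$
which gives both upper bounds. ∎

### 4.2 A Field with Many Overlapping Routes

On the grid, non-adaptive robots can avoid one another completely. The sharper bounds of Theorems 2.1 and 2.3 need routes that are forced to overlap. We index the routes by directions on a high-dimensional sphere, in the spirit of the geometric gap instances of Feige and Schechtman [5].

LEMMA 4.2. *Let $\tau$ be any real random variable. Put*
$$p=\inf_R\Pr\Big(\max_{i\le M}X_i\le\tau\Big),$$
*where $R$ ranges over $M\times M$ correlation matrices and $X\sim N(0,R)$ is independent of $\tau$. Then*
$$\Gamma_M(\sigma)\ge\frac p{\mathbb E\,\Phi(\tau-2\sigma)}.$$

PROOF. Fix $d>M$, $\eta>0$, and $0<\varepsilon<\sigma^2$. Put $\rho=\sqrt{\sigma^2-\varepsilon}$. Let $g\sim N(0,I_d)$, and let $F_d$ be the distribution function of
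$$\sqrt d\,(g_1+2\rho)/|g+2\rho e_1|.$$
As $d\to\infty$, $F_d(t)\to\Phi(t-2\rho)$ for every $t$.

*Geometry.* Let $u$ be uniform on the unit sphere of $\mathbb R^d$ and independent of $\tau$. For a unit vector $v$, define the half-space
$$H_v=\{(u',t):\sqrt d\,\langle u',v\rangle\le t\}.$$
The projection of $\sqrt d\,u$ onto any $M$-dimensional subspace is within total variation distance $\delta_d$ of a standard Gaussian, where $\delta_d\to0$ as $d\to\infty$ [2]. So, for any unit vectors $v_1,\dots,v_M$,
$$\Pr\big((u,\tau)\in H_{v_1}\cap\dots\cap H_{v_M}\big)\ge p-\delta_d.$$

Intersections of $M$ half-spaces in $\mathbb R^{d+1}$ have finite VC dimension, so empirical frequencies converge uniformly over them [15]. A large independent sample therefore supplies points $(u_l,\tau_l)$, $l=1,\dots,N$, with two properties:

1. Every set $H_{v_1}\cap\dots\cap H_{v_M}$ contains at least $(p-\delta_d-\eta)N$ of the points.
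2. $N^{-1}\sum_lF_d(\tau_l)\le\mathbb EF_d(\tau)+\eta$.

Fix these points, and let $T_v=\{l:(u_l,\tau_l)\notin H_v\}$. There are finitely many distinct sets $T_v$.

*Instance.* There are $N$ *target* cells, with
$$Z_l=\rho\langle u_l,g\rangle+\sqrt\varepsilon\,\xi_l,$$
where the $\xi_l$ are further independent standard normals. Let $\Lambda$ be a large constant. A *blank* cell has the deterministic log-value $-\Lambda$. A *copy* of target $l$ has log-value $Z_l-\Lambda$. The cells form a tree:

- A stem of $d$ cells starts at the root. Its $i$-th cell has log-value $\sigma g_i-\Lambda$.
- For each distinct $T_v$, a path of $2N$ cells is attached to the end of the stem. It consists of $N$ blanks, one copy of each target in $T_v$, and further blanks.
- One more path attached there consists of $2N$ blanks followed by the targets.

The routes are the walks of $n=d+2N$ cells from the root. No route reaches a target, and no route reaches copies on two different branches. As $\Lambda\to\infty$, the total weight of the non-target cells tends to zero. Each target has weight $w=e^{2\sigma^2}$.

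*Non-adaptive cost.* By property 1, any $M$ routes leave at least $(p-\delta_d-\eta)N$ targets with no copy sampled. Each of these has $r_l\ge\varepsilon$. So
$$W_M\ge Nw(1-e^{-\varepsilon})(p-\delta_d-\eta).$$

*Adaptive cost.* The robot reads $g$ on the stem and then traverses the branch of $T_{g/|g|}$. Target $l$ ends with $r_l=\varepsilon$ if $\sqrt d\,\langle u_l,g\rangle/|g|\le\tau_l$, and with $r_l=0$ otherwise. Under $P_l$, we have $g\sim N(2\rho u_l,I_d)$. The first case thus has $P_l$-probability $F_d(\tau_l)$. By (2) and property 2,
$$\limsup_{\Lambda\to\infty}V^1\le Nw(1-e^{-\varepsilon})(\mathbb EF_d(\tau)+\eta).$$
Take the ratio, and let $\eta\to0$, $d\to\infty$, and $\varepsilon\to0$ in that order. ∎

To bound $p$, we use two known inequalities for $X\sim N(0,R)$, where $R$ is an $M\times M$ correlation matrix.

THEOREM 4.3 (Šidák [13]). *For $\delta>0$ and $k\le M$,*
$$\Pr(|X_1|\le\delta,\dots,|X_k|\le\delta)\ge(2\Phi(\delta)-1)^k.$$

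THEOREM 4.4 (Mulgund [12, Theorem 2.1]). *If $R-\mathbf 1\mathbf 1^\top/M$ is positive semidefinite, then $\Pr(\max_iX_i\le z)\ge\Phi(z)^M$ for every $z\in\mathbb R$.*

Theorem 4.4 was proved to resolve the weak simplex conjecture. We need it only for the lower bound in Theorem 2.1.

PROOF OF THEOREM 2.3, LOWER BOUND. Take $\tau=1/\sigma$. By the symmetry $X\mapsto-X$ and Theorem 4.3, every $R$ satisfies
$$\Pr\big(|X_i|\le1/\sigma\text{ for all }i<M,\ X_M\le0\big)\ge\tfrac12\big(2\phi(1)/\sigma\big)^{M-1}.$$
So $p$ is at least the right side. By (1), $\Phi(1/\sigma-2\sigma)\le e^{2-2\sigma^2}/\sigma$ for $\sigma\ge1$. Now apply Lemma 4.2. ∎

PROOF OF THEOREM 2.1, LOWER BOUND. The ratio defining $\Psi_M$ tends to $0$ as $z\to-\infty$. It tends to $1$ from above as $z\to\infty$, because $\bar\Phi(z-2\sigma)/\bar\Phi(z)\to\infty$. It therefore has a maximizer $z$, at which $Mm(z)=m(z-2\sigma)$. Since $m$ is 1-Lipschitz,
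$$m(z-2\sigma)\le\frac{2\sigma M}{M-1}.\tag{6}$$

Put $a=\sqrt{1-1/M}$ and take $\tau=(z-B/\sqrt M)/a$, with $B$ standard normal. This random threshold implements the addition of a common Gaussian variable used in [12]. The vector $(aX_i+B/\sqrt M)_i$ has correlation matrix $a^2R+\mathbf 1\mathbf 1^\top/M$. So Theorem 4.4 gives $p\ge\Phi(z)^M$.

For an independent standard normal $G$,
$$\mathbb E\,\Phi(\tau-2\sigma)=\Pr\big(aG+B/\sqrt M\le z-2a\sigma\big)=\Phi(z-2a\sigma).$$
Lemma 4.2, inequality (6), and $1-a\le1/M$ now yield
$$\log\frac{\Psi_M(\sigma)}{\Gamma_M(\sigma)}\le\log\frac{\Phi(z-2a\sigma)}{\Phi(z-2\sigma)}\le2\sigma(1-a)\,m(z-2\sigma)\le\frac{4\sigma^2}{M-1}.\qquad∎$$

## 5. TEAMS OF EQUAL SIZE

This section proves Theorem 2.4. Since $\Psi_1=\infty$, the method of Section 3 gives no bound here. An adaptive team can concentrate its remaining uncertainty on cells where the field is unusually low. We show that $n$ samples let it exploit only low values of probability roughly $1/n$ or more, however large the map is.

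### 5.1 Upper Bound

The next lemma uses a whitening argument, as in outlier removal [3]. The bound depends on the number of samples and not on the number of cells.

LEMMA 5.1. *Let $S$ be a random set of at most $n$ cells, and let $t=t(S)>0$. There is a function $K=K(S)\ge0$ with $\mathbb EK\le2n+2$ such that, almost surely,*
$$t\,r_x(S)\le K\,\mathbb E[t\,r_x(S)]\qquad\text{for all }x.$$

PROOF. Scale $t$ so that $\mathbb Et=1$. Represent the covariance of $Z$ as the Gram matrix of vectors $u_x$ in a Euclidean space. Let $\Pi_S$ be the orthogonal projection onto the span of $\{u_y:y\in S\}$. Then $r_x(S)=\langle u_x,(I-\Pi_S)u_x\rangle$.

Put $Q=t(I-\Pi_S)$ and $A=\mathbb EQ$. Almost surely $Q$ vanishes on the kernel of $A$, so we may work on the range of $A$. There, define
$$B=A^{-1/2}QA^{-1/2},\qquad K=\|B\|.$$
Then $Q\preceq KA$, which gives the required inequality. Also $\mathbb EB=I$.

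The matrix $I-A=\mathbb E[t\Pi_S]$ is positive semidefinite with trace at most $n$. So $A$ has at most $2n$ eigenvalues in $(0,1/2)$. Let $\Pi$ project onto their eigenvectors, and let $\Pi'=I-\Pi$. Writing $B=B^{1/2}(\Pi+\Pi')B^{1/2}$, we obtain
$$\|B\|\le\|\Pi B\Pi\|+\|\Pi'B\Pi'\|\le\operatorname{tr}(\Pi B)+2t.$$
The last step uses $\|Q\|\le t$ and $\|A^{-1/2}\Pi'\|^2\le2$. Taking expectations gives $\mathbb EK\le2n+2$. ∎

LEMMA 5.2. *Let $\kappa=\sigma^2/(1-e^{-\sigma^2})$. For every policy $\pi$ and every $z\ge0$,*
$$V(\pi)\ge e^{-2\sigma^2-2\sigma z}\Big(1-\sqrt{\kappa(2n+2)\bar\Phi(z)}\Big)W_1.$$

PROOF. We may assume $W_1>0$. Let $S=S_\pi(Z)$ and $p_x=w_xc_x(S)/V(S)$. The $p_x$ form a random probability vector.

Apply Lemma 5.1 with $t=1/V(S)$. Since $c_x\le r_x\le\kappa c_x$, we obtain $p_x\le\kappa K\,\mathbb Ep_x$. Define
$$\beta=\sum_xp_x\mathbf 1_{G_x<-z},\qquad D=\sum_x(\mathbb Ep_x)\mathbf 1_{G_x<-z}.$$
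Then $\mathbb ED=\bar\Phi(z)$ and $\beta\le\min(1,\kappa KD)\le\sqrt{\kappa KD}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\beta\le\sqrt{\kappa(2n+2)\bar\Phi(z)}.$$
If $G_x\ge-z$, then $L_x\ge e^{-2\sigma^2-2\sigma z}$. Since $V(S)\ge W_1$, equation (2) gives
$$V(\pi)=\mathbb E\Big[V(S)\sum_xp_xL_x\Big]\ge W_1e^{-2\sigma^2-2\sigma z}(1-\mathbb E\beta).\qquad∎$$

Take $z=\sqrt{2\log n}$, so that $n\bar\Phi(z)\to0$ by (1). This proves the upper bound on $\Gamma_1(n,\sigma)$. It also bounds $V^j/V^{j'}$, because $V^j\le W_1$ and $V^{j'}\ge V^1$.

### 5.2 Lower Bound and Batch Sizes

LEMMA 5.3. *Fix $\sigma>0$ and batch sizes $j\nmid j'$. As $n\to\infty$, there are one-robot instances with $V^{j'}>0$ and*
$$V^j/V^{j'}\ge(1-o(1))\exp\big(2\sigma^2+\sigma\sqrt{8\log n}\big).$$

PROOF. The cells $1,\dots,n+1$ lie on a transect. The robot enters from position $0$ and makes $n$ moves. Each move advances one or two positions, and the robot stays at $n+1$ once it gets there. At least one cell is missed.

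Let
$$T=\{1\le t\le n-1:\ t\equiv j'\pmod{jj'}\}.$$
Every $t\in T$ is divisible by $j'$ but not by $j$, and the pairs $\{t,t+1\}$, $t\in T$, are disjoint. Let every $Z_x$ be $N(0,\sigma^2)$. The two cells of each pair have correlation $\gamma\in(0,1)$, and all other correlations are zero. Put $\varepsilon=\sigma^2(1-\gamma^2)$. Every missed cell has $r_x\ge\varepsilon$. In particular $W_1>0$, so $V^{j'}>0$ by Lemma 5.2.

*Batch size $j$.* Let $F$ be the first missed cell. The event $\{F=x\}$ is determined by the values $Z_i$ with $i\le j\lfloor(x-1)/j\rfloor$. These values are independent of $Z_x$. Indeed, the only earlier cell that can be correlated with $x$ is $x-1$. In that case $x-1\in T$, so $j\lfloor(x-1)/j\rfloor<x-1$.

By (2), every policy of batch size $j$ therefore costs at least
$$(1-e^{-\varepsilon})\sum_x\mathbb E[Y_x^2\mathbf 1_{F=x}]=(1-e^{-\varepsilon})e^{2\sigma^2}.\tag{7}$$

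*Batch size $j'$.* Fix $\delta>0$ and put $z=\sqrt{2\log n}-\delta$. Let $t^*$ be the first $t\in T$ with $Z_t\le-\sigma z$, or the last element of $T$ if there is none. The robot takes single steps, except that it jumps over cell $t^*+1$. Its decisions are made only at multiples of $j'$, so this policy has batch size $j'$. Its cost is
$$(1-e^{-\varepsilon})\,e^{2\varepsilon}\,\mathbb Ee^{2\gamma Z_{t^*}}.\tag{8}$$

The law of $Z_{t^*}$ does not depend on $\gamma$. As $\gamma\to1$, the ratio of (7) to (8) thus tends to $e^{2\sigma^2}/\mathbb Ee^{2Z_{t^*}}$. Moreover,
$$\mathbb Ee^{2Z_{t^*}}\le e^{-2\sigma z}+\Phi(z)^{|T|-1}e^{2\sigma^2}.$$
We have $|T|=n/(jj')+O(1)$. By (1), $|T|\bar\Phi(z)$ is at least a constant times $e^{\delta\sqrt{2\log n}}/\sqrt{\log n}$, which grows faster than $z$. So the second term is $o(e^{-2\sigma z})$.

The ratio is therefore at least $(1-o(1))e^{2\sigma^2+2\sigma z}$ for $\gamma$ close enough to $1$. Since $\delta>0$ was arbitrary, the lemma follows. ∎

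Taking $j=2$ and $j'=1$, and using $W_1\ge V^2$, completes the proof of Theorem 2.4. Taking $j=2$, $j'=3$, and $n$ a large multiple of $6$ shows that the monotonicity in Theorem 2.1 of [10] needs the divisibility condition.

## 6. CONCLUSIONS

We have quantified the worst-case exchange between adaptivity and team size in MASP for an $\ell$GP. With equal teams, the advantage of adaptivity grows without bound in the horizon. A second team, sent along the route chosen for the mirror image of a simulated field, limits the advantage to $e^{2\sigma^2}$. For large $\sigma$, reducing it to a constant takes $e^{2\sigma^2+O(\sigma)}$ teams, even for stationary fields on a grid. The guarantees are constructive and need only $M$ simulated runs of the policy to be matched.

The analysis assumes a known field law and noise-free samples. The lower bounds are worst-case results, so a particular field may need far fewer robots. We have not determined $\Gamma_M(\sigma)$ up to a constant factor when $M$ grows with $\sigma$ but remains much smaller than $\sigma^2$. In that range, Theorem 2.2 gives only the leading exponent. The Gaussian testing bound behind Lemma 3.2 is also the basis of Gaussian differential privacy [4], and analogous bounds for other priors may extend the method to other hotspot models.
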